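# PARALLEL EXTRAGRADIENT ALGORITHMS FOR LIPSCHITZ PSEUDO-CONTRACTIONS: HOW MUCH MUST THE WEIGHTS OSCILLATE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms of Peng and Yao for generalized mixed equilibrium problems average finitely many strict pseudo-contractions with variable weights, but admit only one pseudo-contraction that is not strict. We apply their extragradient step to a weighted average of $M\ge2$ Lipschitz pseudo-contractions and ask which weights lead to a common solution. Call a sequence of weight vectors *rough* if no sequence of unit vectors orthogonal to them has square summable increments. The hybrid algorithm, with its cut deepened by the full extragradient correction, converges strongly for all problems in all Hilbert spaces if and only if the weights are rough. For $M=2$ this means that the weights have infinite quadratic variation. In that case the condition is also exact for the original cut when the equilibrium problem is absent, and for the algorithm without cuts in finite dimensions. In infinite dimensions, roughness does not ensure weak convergence of the algorithm without cuts. However, if a nonincreasing share $\delta_n$ of the cyclic weights is mixed into equal weights and the extragradient step size is constant, that algorithm converges weakly to a solution for all problems if and only if $\sum\delta_n^2=\infty$.

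2020 *Mathematics Subject Classification*: 47H05, 47H09, 47J25.

*Key words and phrases*: Lipschitz pseudo-contraction, Extragradient method, Hybrid method, Parallel algorithm, Cyclic algorithm, Quadratic variation.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $B:C\to H$, the generalized mixed equilibrium problem asks for $x\in C$ with
$$F(x,y)+\varphi(y)+\langle Bx,y-x\rangle\ge\varphi(x),\qquad\forall y\in C.\tag{1.1}$$
We write $GMEP(F,\varphi,B)$ for its solution set.

A mapping $S:C\to C$ is a *pseudo-contraction* if $I-S$ is monotone. It is an *$\varepsilon$-strict pseudo-contraction*, where $0\le\varepsilon<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\varepsilon\|(I-S)x-(I-S)y\|^2,\qquad\forall x,y\in C.$$

López Acedo and Xu [2] studied parallel and cyclic algorithms for strict pseudo-contractions $T_1,\dots,T_N$. The parallel ones use the averages $W_n=\sum_j\zeta_j^{(n)}T_j$. Nadezhkina and Takahashi [3, 4] joined fixed point iterations to the extragradient method of Korpelevich [5]. Peng and Yao [1] combined these methods with a step for (1.1). Their Theorems 3.6 and 4.6 allow any number of strict pseudo-contractions, but only one Lipschitz pseudo-contraction that is not strict.

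There is an obstacle to allowing more. An average with positive weights of strict pseudo-contractions having a common fixed point fixes only their common fixed points. This fails for pseudo-contractions. If $J$ is the rotation of the plane through a right angle, then $I+J$ and $I-J$ fix only the origin, while their mean is $I$. Ha et al. [6] pointed out the same obstacle for combinations of monotone equilibrium problems. Parallel methods for several monotone problems avoid it by taking a separate extragradient step for each problem; see Censor, Gibali, Reich and Sabach [7] and Hieu, Muu and Anh [8].

The weights in [1] may change with $n$, however, and the spurious fixed points of the average then move. Can this movement alone force convergence to a common fixed point, and how much of it is needed?

To state the question precisely, let $S_1,\dots,S_M:C\to C$ be Lipschitz pseudo-contractions. Let $\mu^{(n)}\in\mathbb R^M$ have nonnegative entries with sum one, and put
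$$A_n=I-\sum_{i=1}^M\mu_i^{(n)}S_i .$$
Starting from $x_0=x\in C$, compute $u_n,y_n,t_n,z_n\in C$ from $x_n$ by
$$\begin{cases}F(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Bx_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=u_n-\lambda_nA_nu_n,\\ t_n=P_C(u_n-\lambda_nA_ny_n),\\ z_n=\alpha_nt_n+(1-\alpha_n)W_nt_n.\end{cases}\tag{1.2}$$
The *plain algorithm* sets $x_{n+1}=z_n$. The *hybrid algorithm of depth* $\theta\in[0,1]$ sets
$$\begin{cases}D_n=\|u_n-y_n\|^2-\lambda_n^2\|A_nu_n-A_ny_n\|^2,\\ C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2-(1-\alpha_n)(\alpha_n-\varepsilon)\|t_n-W_nt_n\|^2-\theta D_n\},\\ Q_n=\{z\in H:\langle x_n-z,x-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x.\end{cases}\tag{1.3}$$
For $M=1$ and $\theta=0$ these are the algorithms of [1, Theorems 4.6 and 3.6]. The choice $\theta=1$ subtracts the gain of the extragradient step, just as [1] subtracts that of the last step. When $C=H$ and only the $S_i$ are present, it gives the half-space $\{z:\langle A_ny_n,y_n-z\rangle\ge0\}$ used by Solodov and Svaiter [9]. The hybrid device itself is due to Haugazeau [10]; see also Bauschke and Combettes [11].

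**Definition 1.1.** The sequence $\{\mu^{(n)}\}$ is *rough* if there are no unit vectors $g_n\in\mathbb R^M$ such that
$$\langle g_n,\mu^{(n)}\rangle=0\ \text{ for all }n,\qquad\sum_n\|g_{n+1}-g_n\|^2<\infty.\tag{1.4}$$

We prove that, for every $M$, roughness is necessary and sufficient for the hybrid algorithm of depth one to solve all problems satisfying the assumptions of Section 2. For $M=2$ it says that $\sum_n\|\mu^{(n+1)}-\mu^{(n)}\|^2=\infty$. We also study the weights between the parallel and the cyclic choice,
$$\mu^{(n)}=(1-\delta_n)\bar\mu+\delta_ne_{[n]},\qquad1\ge\delta_0\ge\delta_1\ge\dots\ge0.\tag{1.5}$$
Here $\bar\mu=(1/M,\dots,1/M)$, the $e_i$ are the coordinate vectors, and $[n]\equiv n\pmod M$. For $M\ge2$ these weights are rough exactly when $\sum\delta_n^2=\infty$. With constant $\lambda_n$, this is also the exact condition for weak convergence of the plain algorithm to a solution.

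Familiar conditions on weights concern their size, as in [1] and in Aharoni and Censor [12], or require their increments to be small, as in [2, Theorem 3.3]. Random selection of operators is treated by Yoon and Loizou [13] for the extragradient method and by Madariaga [14] for Haugazeau's method. The idea that variation in time can remove a kernel is known in adaptive control as persistent excitation; see Morgan and Narendra [15]. That notion asks for a uniform amount of excitation in every time window, whereas rough weights may converge.

## 2. PRELIMINARIES

The following assumptions are always in force. They are those of [1, Theorem 4.6], with $M$ pseudo-contractions in place of one.

**(H1)** $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. The function $F$ is weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. The function $\varphi$ is proper, convex and lower semicontinuous. Either $C$ is bounded, or for all $v\in H$ and $r>0$ there is $y\in C$ such that $F(z,y)+\varphi(y)+\frac1r\langle y-z,z-v\rangle<\varphi(z)$ for all $z\in C$ outside a bounded set.

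**(H2)** $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for some $\beta>0$. The $T_j:C\to C$ are $\varepsilon$-strict pseudo-contractions, $\sum_j\zeta_j^{(n)}=1$, and $\inf_{n,j}\zeta_j^{(n)}>0$. The $S_i:C\to C$ are $m$-Lipschitz pseudo-contractions.

**(H3)** The sequences $\{\lambda_n\}$, $\{\alpha_n\}$, $\{r_n\}$ lie in compact subsets of $(0,\frac1{m+1})$, $(\varepsilon,1)$, $(0,2\beta)$, respectively.

**(H4)** With $\Omega_0=GMEP(F,\varphi,B)\cap\bigcap_jFix(T_j)$, the set $\Omega=\Omega_0\cap\bigcap_iFix(S_i)$ is nonempty.

For given weights $\{\mu^{(n)}\}$, the phrase *for all problems* means for all spaces, data and parameters satisfying (H1)–(H4), and all starting points. We say that *the equilibrium problem is absent* if $F=0$, $\varphi=0$ and $B=0$. In that case $u_n=x_n$.

We use the following result [16, Lemma 2.1]. Under (H1), for $r>0$ and $v\in H$ there is exactly one $u=\Phi_rv\in C$ with
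$$F(u,y)+\varphi(y)+\tfrac1r\langle y-u,u-v\rangle\ge\varphi(u),\qquad\forall y\in C,$$
and $\Phi_r$ is firmly nonexpansive. Thus $u_n=\Phi_{r_n}(x_n-r_nBx_n)$. The set $GMEP(F,\varphi,B)$ is the fixed point set of the nonexpansive mapping $\Phi_{r_n}(I-r_nB)$, so it is closed and convex.

Strict pseudo-contractions are Lipschitz pseudo-contractions. Each $A_n$ is monotone and $(m+1)$-Lipschitz, and we put $q=(m+1)\sup_n\lambda_n<1$. The next three lemmas are standard.

**Lemma 2.1.** *Let $S:C\to C$ be a continuous pseudo-contraction. Then $Fix(S)$ is closed and convex. If $v_n\rightharpoonup w$ in $C$ and $v_n-Sv_n\to0$, then $Sw=w$.*

*Proof.* Put $A=I-S$. Passing to the limit in $\langle Ay-Av_n,y-v_n\rangle\ge0$ gives $\langle Ay,y-w\rangle\ge0$ for all $y\in C$. Take $y=w-sAw\in C$ and let $s\downarrow0$ to get $Aw=0$. The same argument shows that $Fix(S)=\{w\in C:\langle Ay,y-w\rangle\ge0\ \forall y\in C\}$. ∎

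**Lemma 2.2.** *For $p\in\Omega_0$,*
$$\|z_n-p\|^2\le\|x_n-p\|^2-2\lambda_n\langle A_np,y_n-p\rangle-D_n-E_n(p),\tag{2.1}$$
*where*
$$\begin{aligned}E_n(p)={}&\|x_n-u_n-r_n(Bx_n-Bp)\|^2+r_n(2\beta-r_n)\|Bx_n-Bp\|^2\\&+(1-\alpha_n)(\alpha_n-\varepsilon)\sum_j\zeta_j^{(n)}\|t_n-T_jt_n\|^2.\end{aligned}$$
*In particular, $C_n$ contains every $p\in\Omega_0$ with $A_np=0$. Moreover,*
$$D_n\ge(1-q^2)\|u_n-y_n\|^2,\quad\|t_n-y_n\|\le q\|u_n-y_n\|,\quad\lambda_n\|A_nx_n\|\le\|u_n-y_n\|+\|x_n-u_n\|.\tag{2.2}$$

*Proof.* By the firm nonexpansiveness of $\Phi_{r_n}$ and (H2), the difference $\|x_n-p\|^2-\|u_n-p\|^2$ is at least the sum of the first two terms of $E_n(p)$. Since $u_n=y_n+\lambda_nA_nu_n$, expansion gives
$$\|u_n-\lambda_nA_ny_n-p\|^2=\|u_n-p\|^2-2\lambda_n\langle A_ny_n,y_n-p\rangle-D_n.\tag{2.3}$$
The left side is at least $\|t_n-p\|^2$, and $\langle A_ny_n,y_n-p\rangle\ge\langle A_np,y_n-p\rangle$. Finally,
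$$\|\alpha_nt_n+(1-\alpha_n)T_jt_n-p\|^2\le\|t_n-p\|^2-(1-\alpha_n)(\alpha_n-\varepsilon)\|t_n-T_jt_n\|^2.$$
Averaging over $j$ and using the convexity of $\|\cdot\|^2$ yields (2.1) and the assertion about $C_n$. The bounds (2.2) hold because $\lambda_nA_n$ is $q$-Lipschitz and $y_n=P_Cy_n$. ∎

**Lemma 2.3.** *If $\{x_n\}$ is bounded and $D_n+E_n(p)\to0$ for some $p\in\Omega$, then every weak cluster point of $\{x_n\}$ lies in $\Omega_0$.*

*Proof.* We have $Bx_n\to Bp$, $u_n-x_n\to0$, $t_n-x_n\to0$ and $t_n-T_jt_n\to0$. Let $x_n\rightharpoonup w$ along a subsequence. Lemma 2.1 gives $T_jw=w$ for all $j$. Along the subsequence,
$$\beta\|Bx_n-Bw\|^2\le\langle Bx_n-Bw,x_n-w\rangle\to0.$$
Taking upper limits in the first line of (1.2) and using (H1), we see that $w$ solves (1.1). ∎

Roughness will be applied to bounded sequences of linear operators $G_n:\mathbb R^M\to H$ satisfying
$$\sum_n\|G_n\mu^{(n)}\|^2<\infty,\qquad\sum_n\|G_{n+1}-G_n\|^2<\infty.\tag{2.4}$$

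**Lemma 2.4.** *If the weights are rough and a bounded sequence $\{G_n\}$ satisfies (2.4), then $\liminf_n\|G_n\|=0$.*

*Proof.* For $M=1$ this is clear. Let $M\ge2$ and suppose the conclusion fails. Then there are $\eta>0$ and $n_1$ with $\|G_n\|\ge6\eta$ and $\|G_{n+1}-G_n\|\le\eta$ for $n\ge n_1$. Let $n_{k+1}$ be the first $n>n_k$ with $\|G_n-G_{n_k}\|\ge\eta$, as long as there is one. The Cauchy–Schwarz inequality gives
$$\frac{\eta^2}{n_{k+1}-n_k}\le\sum_{n_k\le n<n_{k+1}}\|G_{n+1}-G_n\|^2,$$
so $\sum_k(n_{k+1}-n_k)^{-1}<\infty$.

Choose unit vectors $h_{n_k}\in H$ with $\|G_{n_k}^*h_{n_k}\|\ge6\eta$, and choose their signs successively so that
$$\langle G_{n_k}^*h_{n_k},G_{n_k}^*h_{n_{k+1}}\rangle\ge0.$$
Both vectors in this inner product have norm at least $4\eta$, so their convex combinations have norm at least $2\eta$. Define $h_n$ for the remaining $n\ge n_1$ by linear interpolation, keeping it constant after the last $n_k$ if there is a last one. Then $\sum\|h_{n+1}-h_n\|^2<\infty$.

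The vectors $G_n^*h_n$ have norm at least $\eta$ and square summable increments. Their inner products with $\mu^{(n)}$ are square summable by (2.4). Since $\|\mu^{(n)}\|\ge M^{-1/2}$, projecting them onto $(\mu^{(n)})^\perp$ changes them by a square summable sequence. Normalize the projections for large $n$, and take arbitrary unit normals for the other $n$. The resulting sequence satisfies (1.4), a contradiction. ∎

**Lemma 2.5.** (i) *For $M=2$, the weights are rough if and only if $\sum_n|\mu_1^{(n+1)}-\mu_1^{(n)}|^2=\infty$.*

(ii) *Let $M\ge2$ and let the weights be (1.5). Every bounded sequence satisfying (2.4) also satisfies*
$$\sum_n\|G_n\bar\mu\|^2<\infty,\qquad\sum_n\delta_n^2\|G_n\|^2<\infty.\tag{2.5}$$
*These weights are rough if and only if $\sum\delta_n^2=\infty$.*

*Proof.* (i) The unit normals to $(s,1-s)$ are $\pm\nu(s)$, where $\nu(s)$ is the normalization of $(1-s,-s)$. The mapping $\nu$ is bi-Lipschitz on $[0,1]$. Since $\langle\nu(s),\nu(s')\rangle\ge0$, changes of sign cannot shorten the increments.

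(ii) Fix $i$, and for each $n$ take $n'\in[n,n+M)$ with $[n']=i$. The vector $G_n((1-\delta_n)\bar\mu+\delta_ne_i)$ differs from $G_{n'}\mu^{(n')}$ by at most
$$\|G_{n'}-G_n\|+2(\delta_n-\delta_{n+M})\sup_k\|G_k\|.$$
It is therefore square summable in $n$. Averaging over $i$ gives the first part of (2.5), and subtraction gives the second.

Applying (2.5) to $G_n=\langle g_n,\cdot\rangle$ shows that (1.4) forces $\sum\delta_n^2<\infty$. Conversely, if this sum is finite, take a unit vector orthogonal to $\bar\mu$. Its normalized projections onto $(\mu^{(n)})^\perp$ satisfy (1.4). ∎

## 3. STRONG CONVERGENCE THEOREMS

We begin with the sufficiency of roughness. No positive lower bound on the $\mu_i^{(n)}$ is needed.

**Theorem 3.1.** *Assume (H1)–(H4). Let $0<\theta\le1$, or let $\theta=0$ and the equilibrium problem be absent. If $\{\mu^{(n)}\}$ is rough, then the sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$, $\{t_n\}$, $\{z_n\}$ of the hybrid algorithm converge strongly to $P_\Omega x$.*

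*Proof.* The sets $C_n$ are closed and convex and contain $\Omega$. The characterization of the projection gives $C_n\cap Q_n\subset Q_{n+1}$. Since $Q_0=H$, induction shows that the algorithm is well defined and $\Omega\subset Q_n$.

Put $p=P_\Omega x$. Because $x_n=P_{Q_n}x$,
$$\|x_n-x\|^2+\|z-x_n\|^2\le\|z-x\|^2,\qquad\forall z\in Q_n.\tag{3.1}$$
Taking $z=x_{n+1}$ and $z=p$, we see that $\|x_n-x\|$ is nondecreasing and bounded, and that
$$\sum_n\|x_{n+1}-x_n\|^2\le\|p-x\|^2.\tag{3.2}$$

Since $x_{n+1}\in C_n$,
$$\|z_n-x_{n+1}\|^2+(1-\alpha_n)(\alpha_n-\varepsilon)\|t_n-W_nt_n\|^2+\theta D_n\le\|x_{n+1}-x_n\|^2.$$
Thus $\|z_n-x_n\|$ and $\|t_n-x_n\|$ are at most a constant times $\|x_{n+1}-x_n\|$. The same holds for $\|u_n-y_n\|$. If $\theta>0$, this follows from the lower bound for $D_n$. If $u_n=x_n$, it follows from $(1-q)\|u_n-y_n\|\le\|t_n-x_n\|$. Also $\|x_n-u_n\|\le\|x_n-t_n\|+2\|u_n-y_n\|$. Hence (2.2) gives
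$$\|A_nx_n\|\le c\|x_{n+1}-x_n\|,\tag{3.3}$$
where $c$ depends only on $m,\theta,\varepsilon$ and the parameter sequences. Roughness has not been used so far.

Define $G_n:\mathbb R^M\to H$ by
$$G_ne_i=x_n-S_ix_n,\qquad1\le i\le M.\tag{3.4}$$
Then $G_n\mu^{(n)}=A_nx_n$, so (2.4) follows from (3.2), (3.3) and the Lipschitz condition. By Lemma 2.4 there is a subsequence along which $G_n\to0$ and $x_n$ converges weakly to some $w$. Lemma 2.1 gives $S_iw=w$ for all $i$. By (2.1),
$$D_n+E_n(p)\le\|x_n-p\|^2-\|z_n-p\|^2\to0,$$
so Lemma 2.3 gives $w\in\Omega$.

Consequently $\|p-x\|\le\|w-x\|\le\lim_n\|x_n-x\|$. Now (3.1) with $z=p$ yields $x_n\to p$. The other four sequences differ from $\{x_n\}$ by null sequences. ∎

The converse holds at depth one. The example keeps the iterates, after finitely many steps, at spurious fixed points of the averages. One nonexpansive mapping carries them from each such point to the next.

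**Theorem 3.2.** *Suppose that $\{\mu^{(n)}\}$ is not rough. Then there is a problem satisfying (H1)–(H4) for which the hybrid sequence of depth one has no weak limit in $\Omega$. In this problem $C=H$ is separable, the $S_i$ are linear, the equilibrium problem is absent, $N=1$, $T_1$ is nonexpansive, and the parameters are constant.*

*Proof.* Let $\{g_n\}$ satisfy (1.4).

*Step 1. The form of the problem.* Give $\mathbb R^{M\times M}$ the Frobenius inner product, and put
$$H_0=\mathbb R^{M\times M}\oplus\mathbb Rf\oplus\ell^2,\qquad H=H_0\oplus\mathbb R^M,$$
where $f$ is a unit vector. Take $\lambda_n=\lambda=1/4$, $\alpha_n=1/2$ and $\varepsilon=0$. Let $0<\delta\le1/4$, to be fixed later. For $\xi\in H_0$ with matrix component $X$, and $v\in\mathbb R^M$, define
$$\lambda(I-S_i)(\xi,v)=\delta(-ve_i^{\mathsf T},\,Xe_i).$$
Each $I-S_i$ is skew-adjoint with norm at most one, so we may take $m=2$. Every common fixed point of the $S_i$ has $X=0$.

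Let $K\subset H_0$ be a closed convex cone, also to be fixed later, and let $T_1=2P_K-I$. Then $0\in\Omega$ and $z_n=P_Kt_n$. By (2.3) and skew-adjointness, $\|t_n\|^2=\|x_n\|^2-D_n$. Since $K$ is a cone, $\|z_n\|^2=\|t_n\|^2-\frac14\|t_n-T_1t_n\|^2$. So the inequality defining $C_n$ is an equality at $z=0$, and
$$C_n=\{z:\langle x_n-z_n,z\rangle\le0\}.\tag{3.5}$$
If $x_n\in H_0$ has matrix component $X_n$, direct calculation gives
$$z_n=P_K(x_n-\delta^2R_n),\qquad R_n=X_n\mu^{(n)}(\mu^{(n)})^{\mathsf T}.\tag{3.6}$$
We start at $x=I_M+f$, where $I_M$ is the identity matrix, and write $w_n=x-x_n$. It suffices to arrange that $X_n\not\to0$.

*Step 2. The first iterates.* First try $K=H_0$. Then $C_n=\{z:\langle R_n,z\rangle\le0\}$, so the orbit does not depend on $\delta$. By induction, $x_{n+1}$ is the projection of $x$ onto a cone whose defining normals $w_n$ and $R_n$ are matrices. Hence
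$$x_n=X_n+f,\qquad\langle w_n,x_n\rangle=0.$$
If $X_n\not\to0$, we are done. Otherwise let $l\ge1$ be the first index with $\|X_l\|\le1/2$. Since $x_l\ne x_{l-1}$, (3.1) gives $\|w_j\|<\|w_l\|$ for $j<l$. We keep $x_0,\dots,x_l$ and prescribe a new continuation.

*Step 3. The remaining iterates.* For $p\in H_0$ orthogonal to $x$, let
$$\pi(p)=\frac{\|x\|^2}{\|x\|^2+\|p\|^2}\,(x+p).$$
For two such vectors $p,p'$,
$$\langle x-\pi(p),x+p'\rangle=\frac{\|x\|^2}{\|x\|^2+\|p\|^2}\langle p,p-p'\rangle.\tag{3.7}$$
Since $\langle x,x_l\rangle=\|x_l\|^2>0$, we have $x_l=\pi(p_l)$ for some $p_l\perp x$ with zero $\ell^2$ component. Put
$$\bar p_{l+1}=p_l,\qquad\bar p_n=\|x\|^2g_ng_n^{\mathsf T}-x\quad(n\ge l+2).$$
These vectors are orthogonal to $x$ and have square summable increments. For $n\ge l+2$ their norms are equal, so for $j\ge n+2$,
$$\langle\bar p_n,\bar p_j-\bar p_{n+1}\rangle\le\langle\bar p_n,\bar p_n-\bar p_{n+1}\rangle=\tfrac12\|\bar p_{n+1}-\bar p_n\|^2.$$
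We can therefore choose a summable positive sequence $\{\kappa_n\}_{n\ge l}$ such that, for all $n\ge l+1$,
$$\kappa_n>\sup_{j\ge n+2}\langle\bar p_n,\bar p_j-\bar p_{n+1}\rangle,\qquad\chi_n:=\kappa_{n-1}+\langle\bar p_n,\bar p_n-\bar p_{n+1}\rangle>0.$$
The sequence $\{\chi_n\}$ is summable too. Take an orthonormal family $\{a_n,b_n:n\ge l\}$ in $\ell^2$, and for $n\ge l+1$ set
$$p_n=\bar p_n+\sqrt{\kappa_{n-1}}\,a_{n-1}+\sqrt{\kappa_n}\,a_n+\sqrt{\chi_n}\,b_n+2\sum_{l<i<n}\sqrt{\chi_i}\,b_i,\qquad x_n=\pi(p_n).$$
The sequence $\{p_n\}$ is bounded. Thus, for $n\ge l+2$, the matrix $X_n$ is a multiple of $g_ng_n^{\mathsf T}$ bounded away from zero, and $R_n=0$.

For $n\ge l+1$ and $j\ge n+2$, the definitions give
$$\langle p_n,p_n-p_{n+1}\rangle=0,\qquad\langle p_n,p_n-p_j\rangle=\kappa_n-\langle\bar p_n,\bar p_j-\bar p_{n+1}\rangle.$$
For $n=l$ we have $\langle p_l,p_l-p_{l+1}\rangle=0$, and for $j\ge l+2$,
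$$\langle w_l,x+p_j\rangle=\|x\|^2\langle I_M-X_l,g_jg_j^{\mathsf T}\rangle\ge\tfrac12\|x\|^2.$$
By (3.7), it follows that for every $n\ge l$,
$$\langle w_n,x_n\rangle=\langle w_n,x_{n+1}\rangle=0,\qquad\inf_{j\ge n+2}\langle w_n,x_j\rangle>0.\tag{3.8}$$
In particular $\langle w_n,w_{n+1}\rangle=\|w_n\|^2$. Since $x_{n+1}\ne x_n$, the norms $\|w_n\|$ increase strictly for $n\ge l$. For $j<n$ and $n\ge l$,
$$\langle w_n,x_j\rangle=\langle w_n,w_n-w_j\rangle\ge\|w_n\|(\|w_n\|-\|w_j\|)>0.$$
Thus the numbers $\langle w_n,x_j\rangle$, with $n\ge l$ and $j\notin\{n,n+1\}$, have a positive infimum whenever either index is held fixed. Choose $\eta_i>0$ such that
$$\langle w_n,x_j\rangle\ge\max\{\eta_n,\eta_j\}\qquad(n\ge l,\ j\ne n,n+1).\tag{3.9}$$

*Step 4. A cone that produces these iterates.* For $n\ge l$ and small $\tau_n>0$, put $\nu_n=\tau_nw_{n+1}-w_n$. Then $\langle\nu_n,x_{n+1}\rangle=0$ and $\langle\nu_n,x_n\rangle>0$. Set
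$$\rho_n=\frac{\langle\nu_n,x_n\rangle}{\|\nu_n\|^2},\qquad\hat z_n=x_n-\rho_n\nu_n\quad(n\ge l),\qquad\hat z_n=x_n\quad(n<l).$$
As $\tau_n\to0$, we have $\nu_n\to-w_n$ and $\hat z_n\to x_n$. Fix $\tau_n\le1$ so small that
$$\|\nu_n+w_n\|\le\frac{\eta_n}{4\|x\|},\qquad\|\hat z_n-x_n\|\le\frac{\eta_n}{4\|x\|},\qquad\tau_n\le\frac{\|w_l\|^2}{4\|x\|^2}.$$
All of $x_j$, $w_j$, $\hat z_j$ have norm at most $\|x\|$. Hence (3.9) gives
$$\langle\nu_n,\hat z_j\rangle\le-\tfrac12\max\{\eta_n,\eta_j\}\qquad(j\ne n,n+1).$$
The last condition on $\tau_n$ gives $\langle\nu_n,\nu_{n+1}\rangle>0$, and so
$$\langle\nu_n,\hat z_{n+1}\rangle=-\rho_{n+1}\langle\nu_n,\nu_{n+1}\rangle<0.$$
Thus the numbers $\langle\nu_n,\hat z_j\rangle$, $j\ne n$, have a negative supremum whenever either index is held fixed.

We now account for the finitely many nonzero $R_n$. For $n<l$, replace $\hat z_n$ by $x_n-\delta^2R_n$. For $n=l,l+1$, the equation
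$$\langle\rho\nu_n-\delta^2R_n,\ x_n-\rho\nu_n\rangle=0$$
has the simple root $\rho_n>0$ when $\delta=0$. For small $\delta$, replace $\rho_n$ by the nearby root and update $\hat z_n=x_n-\rho_n\nu_n$. Put
$$d_n=\nu_n-\frac{\delta^2}{\rho_n}R_n\qquad(n\ge l).$$
Then $\langle d_n,\hat z_n\rangle=0$. Only finitely many members of the bounded families $\{\nu_n\}$ and $\{\hat z_j\}$ have been changed, by amounts tending to zero with $\delta$. We can therefore fix $\delta>0$ so that $\langle d_n,\hat z_j\rangle<0$ for all $n\ge l$ and $j\ne n$. Define
$$K=\{z\in H_0:\langle d_n,z\rangle\le0\text{ for all }n\ge l\}.$$
Every $\hat z_j$ belongs to $K$.

For $n<l$, (3.6) gives $z_n=x_n-\delta^2R_n$, so the iterates of Step 2 are unchanged. For $n\ge l$ we have $x_n-\delta^2R_n=\hat z_n+\rho_nd_n$, where $d_n$ lies in the polar cone of $K$ and is orthogonal to $\hat z_n$. Hence $z_n=\hat z_n$, and by (3.5),
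$$C_n\cap Q_n=\{z:\langle\nu_n,z\rangle\le0,\ \langle w_n,z\rangle\le0\}.$$
The prescribed point $x_{n+1}$ satisfies both constraints with equality, and $x-x_{n+1}=(\nu_n+w_n)/\tau_n$. It is therefore the projection of $x$ onto this set. So the algorithm generates the prescribed sequence, for which $X_n\not\to0$. ∎

**Corollary 3.1.** *For every $M\ge1$, the hybrid algorithm of depth one converges strongly to $P_\Omega x$ for all problems if and only if $\{\mu^{(n)}\}$ is rough.*

When one weight has finite quadratic variation, there is a finite-dimensional example that needs no auxiliary mapping. It works at every depth, and for the plain algorithm as well.

**Theorem 3.3.** *Let $M\ge2$ and $\sum_n|\mu_1^{(n+1)}-\mu_1^{(n)}|^2<\infty$. Let $C=H=\mathbb R^5$, $N=1$, $T_1=I$, and let the equilibrium problem be absent. Fix $\theta\in[0,1]$ and parameters satisfying (H3) with $m=4$. There are piecewise affine $4$-Lipschitz pseudo-contractions $S_i$ with $\Omega=\{0\}$, and a starting point, such that $\|x_n\|\ge1/4$ for all $n$ in both the plain and the hybrid algorithm.*

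*Proof.* Identify $H$ with $\mathbb R\times\mathbb C\times\mathbb C$, and let $e=(1,0,0)$. For $0<\vartheta\le1$ and $0\le s\le1$, define the real linear mapping
$$L_s(a,b)=\vartheta a(1+is)-b(1-is),$$
and put
$$A^{s}(a,b,v)=\big(-L_s^*v,\ L_s(a,b)\big)+\max\{a-1,0\}\,e.$$
The mapping $A^s$ is monotone, $3$-Lipschitz and affine in $s$. Take $S_1=I-A^1$ and $S_2=\dots=S_M=I-A^0$. Then $A_n=A^{s_n}$ with $s_n=\mu_1^{(n)}$.

At a common zero of $A^0$ and $A^1$, the equations $L_0(a,b)=L_1(a,b)=0$ give $a=b=0$. Then $L_0^*v=0$ gives $v=0$. Thus $\Omega=\{0\}$. On the other hand, the vectors
$$\omega_n=\Big(1,\ \vartheta\,\frac{1+is_n}{1-is_n},\ 0\Big)$$
satisfy $A_n(\rho\omega_n)=0$ for $0\le\rho\le1$. Their norms are equal, and $\|\omega_{n+1}-\omega_n\|\le2\vartheta|s_{n+1}-s_n|$.

Start at $x=\frac32e$. In either algorithm $\|x_n\|\le3/2$, and $\sum\|A_nx_n\|^2$ has a bound independent of $\vartheta$. This follows from (2.1) and (2.2) in the plain case, and from (3.1)–(3.3) in the hybrid case.

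Write $x_{n+1}=(a,b,v)$. The last component of $A_{n+1}x_{n+1}$ shows that $b$ is within $\|A_{n+1}x_{n+1}\|$ of the second component of $a\omega_{n+1}$. Therefore
$$\eta_n:=|\langle x_{n+1},\omega_{n+1}-\omega_n\rangle|\le\tfrac34\|\omega_{n+1}-\omega_n\|^2+\|A_{n+1}x_{n+1}\|\,\|\omega_{n+1}-\omega_n\|.$$
By the Cauchy–Schwarz inequality, $\sum_n\eta_n=O(\vartheta)$ as $\vartheta\to0$.

For the plain algorithm, (2.1) with $p=\omega_n$ gives
$$\|x_{n+1}-\omega_{n+1}\|^2\le\|x_n-\omega_n\|^2+2\eta_n.$$
Hence $\|x_n-\omega_n\|^2\le\frac14+O(\vartheta)$, and $\|x_n\|\ge1/4$ when $\vartheta$ is small.

For the hybrid algorithm, put $w_n=x-x_n$. Since $\|A_0x\|\ge1/2$, (3.3) gives $\|w_n\|\ge\|w_1\|\ge1/(2c)$ for $n\ge1$. Since $0\in Q_n$, we have $\langle w_n,x\rangle\ge\|w_n\|^2$. Thus there is $\gamma>0$, independent of small $\vartheta$, such that
$$\langle w_n,\omega_n\rangle\ge\tfrac23\|w_n\|^2-\tfrac32\vartheta\ge\gamma\qquad(n\ge1).$$
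Put $\rho_n=\prod_{j<n}(1-\eta_j/\gamma)$. For small $\vartheta$, these numbers lie in $[1/2,1]$.

We claim that $\rho_n\omega_n\in Q_n$. This is clear for $n=0$. If it holds for $n$, Lemma 2.2 gives $\rho_n\omega_n\in C_n\cap Q_n\subset Q_{n+1}$. Since $x\perp\omega_{n+1}-\omega_n$, we obtain
$$\rho_{n+1}\langle w_{n+1},\omega_{n+1}\rangle\le\rho_n\big(\langle w_{n+1},\omega_{n+1}\rangle-\eta_n\big)\le\rho_n\langle w_{n+1},\omega_n\rangle\le\langle w_{n+1},x_{n+1}\rangle.$$
This is the claim for $n+1$. It follows that $\|x_n-x\|\le\|\rho_n\omega_n-x\|\le1+\vartheta$. Hence $\|x_n\|\ge1/4$ when $\vartheta$ is small. ∎

Theorems 3.1 and 3.3, together with Lemma 2.5, give two explicit criteria.

**Corollary 3.2.** *Fix $\theta\in[0,1]$. If $\theta=0$, consider only problems in which the equilibrium problem is absent.*

(i) *For $M=2$, the hybrid algorithm converges strongly to $P_\Omega x$ for all problems if and only if $\sum_n|\mu_1^{(n+1)}-\mu_1^{(n)}|^2=\infty$.*

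(ii) *For $M\ge2$ and the weights (1.5), it does so if and only if $\sum\delta_n^2=\infty$.*

**Remark 3.1.**

(i) For $M=1$ the weights are always rough, which explains why no such condition appears in [1]. For $M\ge2$, constant weights and weights with summable increments fail for some problem.

(ii) Independent, identically distributed weights whose support spans $\mathbb R^M$ are almost surely rough. Indeed, almost surely some basis of $\mathbb R^M$ is a limit of blocks of $M$ consecutive weights. Under (1.4), a cluster point of the $g_n$ along those blocks would be orthogonal to that basis.

(iii) For $M=3$, infinite quadratic variation in every direction of the simplex is not enough. Let $d(\phi)$ parametrize the unit circle of $\bar\mu^\perp$ by angle, and take $\mu^{(n)}=\bar\mu+\frac{(-1)^n}{4}d(\log(n+1))$. Then $g_n=d(\log(n+1)+\frac\pi2)$ satisfies (1.4).

## 4. WEAK CONVERGENCE THEOREMS

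We turn to the plain algorithm.

**Theorem 4.1.** *Assume (H1)–(H4), and let the weights be rough. Then a subsequence of the plain sequence converges weakly to a point of $\Omega$. If $H$ is finite-dimensional, the whole sequence converges to that point.*

*Proof.* Let $p\in\Omega$. By (2.1), $\|x_n-p\|$ is nonincreasing and $\sum_n(D_n+E_n(p))<\infty$. In view of (2.2), the sequences
$$x_n-u_n,\qquad u_n-y_n,\qquad y_n-t_n,\qquad t_n-x_{n+1},\qquad A_nx_n$$
are square summable in norm. Hence
$$\sum_n\|x_{n+1}-x_n\|^2+\sum_n\|y_{n+1}-y_n\|^2<\infty,\tag{4.1}$$
and the operators (3.4) satisfy (2.4). None of this uses roughness.

Lemmas 2.4, 2.1 and 2.3 now give a weak cluster point $w\in\Omega$. In finite dimensions, the nonincreasing sequence $\|x_n-w\|$ has a null subsequence, so it tends to zero. ∎

**Corollary 4.1.** *For $M=2$, the plain algorithm converges to a point of $\Omega$ for all finite-dimensional problems if and only if $\sum_n|\mu_1^{(n+1)}-\mu_1^{(n)}|^2=\infty$.*

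For the weights (1.5), the restriction on the dimension can be removed.

**Theorem 4.2.** *Let $M\ge2$, let the weights be (1.5), and let $\lambda_n=\lambda$ be constant. The plain algorithm converges weakly to a point of $\Omega$ for all problems if and only if $\sum\delta_n^2=\infty$.*

*Proof.* If $\sum\delta_n^2<\infty$, Theorem 3.3 applies. Suppose that the sum diverges. Since $\|x_n-p\|$ converges for every $p\in\Omega$, Opial's argument [17] reduces the proof to showing that every weak cluster point lies in $\Omega$.

The operators (3.4) satisfy (2.5). If $\inf\delta_n>0$, then $G_n\to0$, and Lemmas 2.1 and 2.3 finish the proof. We may therefore assume that $\delta_n\to0$.

Let $x_{n_k}\rightharpoonup w'$. Lemma 2.3 gives $w'\in\Omega_0$. Since $G_n\bar\mu\to0$, Lemma 2.1 shows that $w'$ is fixed by $\frac1M\sum_iS_i$. Consequently
$$A_nw'=\delta_n(w'-S_{[n]}w')=\delta_n(V_{n+1}-V_n),\qquad V_n:=\sum_{j<n}(w'-S_{[j]}w').$$
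The sequence $\{V_n\}$ is periodic, hence bounded.

Choose $l_k>n_k$ with $1\le\sum_{n_k\le n<l_k}\delta_n^2\le2$. There is $m_k\in[n_k,l_k)$ with
$$\|G_{m_k}\|^2\le\sum_{n\ge n_k}\delta_n^2\|G_n\|^2\to0.$$
After passing to a subsequence, $x_{m_k}\rightharpoonup w$, and $w\in\Omega$ by Lemmas 2.1 and 2.3.

Sum (2.1) with $p=w'$ over $n_k\le n<m_k$. Summation by parts and the monotonicity of $\{\delta_n\}$ give a constant $c$ such that
$$\begin{aligned}\|x_{m_k}-w'\|^2-\|x_{n_k}-w'\|^2&\le-2\lambda\sum_{n_k\le n<m_k}\langle V_{n+1}-V_n,\ \delta_n(y_n-w')\rangle\\&\le c\,\delta_{n_k}+c\sum_{n_k\le n<m_k}\delta_n\|y_{n+1}-y_n\|\\&\le c\,\delta_{n_k}+c\sqrt2\,\Big(\sum_{n\ge n_k}\|y_{n+1}-y_n\|^2\Big)^{1/2}.\end{aligned}$$
The right side tends to zero by (4.1).

The function $\psi(z)=\|z-w'\|^2-\|z-w\|^2$ is affine and continuous. Since $\|x_n-w\|$ converges, the last estimate gives $\psi(x_{m_k})\le\psi(x_{n_k})+o(1)$. In the limit,
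$$\|w-w'\|^2=\psi(w)\le\psi(w')=-\|w-w'\|^2.$$
Thus $w'=w\in\Omega$. ∎

Finally, the dimension hypothesis in Theorem 4.1 cannot be dropped. The example moves a vector by projecting it onto slowly turning lines, a device used by Kopecká and Paszkiewicz [18] for products of projections.

**Theorem 4.3.** *There are two bounded linear pseudo-contractions of a separable Hilbert space, rough weights with entries in $[1/4,3/4]$, and a starting point such that the plain sequence does not converge weakly. Here $C=H$, $N=1$, $T_1=I$, $\lambda_n=1/4$, and the equilibrium problem is absent.*

*Proof.* Index $\ell^2$ by $j\ge2$, let $\{f_j\}$ be its standard basis, and put $\sigma_j=\frac12+2^{-j}$. For $0\le s\le1$, define $L_s:\mathbb R\times\ell^2\to\ell^2$ by
$$L_s(a,h)=\big(2^{-j-4}[(s-\sigma_j)h_j-4^{-j}a]\big)_{j\ge2}.$$
On $H=(\mathbb R\times\ell^2)\times\ell^2$, put
$$J_s(\xi,v)=(-L_s^*v,L_s\xi),\qquad S_1=I-J_1,\qquad S_2=I-J_0.$$
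The $J_s$ are skew-adjoint with norm at most one, so we may take $m=2$, and $0\in\Omega$.

One step with $\mu_1^{(n)}=s$ applies $U_s=I-\lambda J_s+\lambda^2J_s^2$, where $\lambda=1/4$. This operator is normal and is the identity on $\ker J_s$. Moreover,
$$U_s^*U_s=I-Y+Y^2,\qquad Y=\lambda^2J_s^*J_s.$$
By the spectral theorem, $\|U_s\|\le1$ and $U_s^k(\xi,0)\to(P_{\ker L_s}\xi,0)$ as $k\to\infty$.

For $s\in(1/2,3/4]$, the kernel of $L_s$ is a line. If $s=\sigma_j$, it is spanned by $(0,f_j)$. Otherwise it is spanned by
$$\big(1,\ (4^{-i}/(s-\sigma_i))_{i\ge2}\big).$$
Multiplying this vector by $s-\sigma_j$ near $\sigma_j$ shows that the line depends smoothly on $s$. At the midpoint $\tau_j=(\sigma_j+\sigma_{j+1})/2$ we have $|\tau_j-\sigma_i|\ge2^{-i-2}$ for all $i$. Hence the unit vectors of $\ker L_{\tau_j}$ have $|a|\ge1/2$.

Choose a decreasing sequence $\sigma_2=s_1>s_2>\cdots\to1/2$ containing all $\sigma_j$ and $\tau_j$. By smoothness, we can subdivide each $[\sigma_{j+1},\sigma_j]$ so finely that the cosines of the angles between consecutive lines $\ker L_{s_i}$ have product at least $1/2$. Put $\xi_1=(0,f_2)$ and $\xi_i=P_{\ker L_{s_i}}\xi_{i-1}$. Then $1/2\le\|\xi_i\|\le1$.

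Start at $x=(\xi_1,0)$. In stage $i\ge2$, use the weight $s_i$ for $k_i\ge1$ steps, where
$$\|U_{s_i}^{k_i}(\xi_{i-1},0)-(\xi_i,0)\|\le2^{-i-4}.$$
If $s_i=\sigma_j$, end the stage with one additional step of weight $1/4$. That step moves $(\xi_i,0)$ by at most $2^{-j-4}$, because $\xi_i$ is a multiple of $(0,f_j)$. The weights have infinitely many jumps of size at least $1/4$, so they are rough by Lemma 2.5.

Since the $U_s$ are contractions, the iterate at the end of stage $i$ is within $1/16$ of $(\xi_i,0)$. Its coordinate $a$ therefore satisfies $|a|\le1/16$ when $s_i=\sigma_j$, and $|a|\ge3/16$ when $s_i=\tau_j$. So the sequence has no weak limit. ∎

**Remark 4.1.**

(i) With $M=1$, Theorem 3.1 at any positive depth gives the conclusion of [1, Theorem 3.6] for the deepened cut. Theorems 3.1 and 4.2 extend [1, Theorems 3.6 and 4.6] to several Lipschitz pseudo-contractions, under the stated conditions on the cut, the weights and the step size. Each iteration still has one extragradient step and, in the hybrid case, one cut.

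(ii) For $M\ge2$, the weights (1.5) with $\delta_n=(n+1)^{-\gamma}$, $\gamma>0$, converge to the constant weights $\bar\mu$, for which both algorithms can fail. They nevertheless give convergence for all problems, in the sense of Corollary 3.2 and Theorem 4.2, exactly when $\gamma\le1/2$.

(iii) For the example of Theorem 4.3, the hybrid algorithm converges strongly at every depth. So the hybrid modification enlarges the class of usable weights, besides improving the mode of convergence.

(iv) We have not determined the exact condition on arbitrary weights when $M\ge3$ and $\theta<1$, or when $\theta=0$ and the equilibrium problem is present. For the plain algorithm, it remains undetermined in infinite dimensions, and in finite dimensions when $M\ge3$.

## REFERENCES

1. J. W. Peng and J. C. Yao, Some new iterative algorithms for generalized mixed equilibrium problems with strict pseudo-contractions and monotone mappings, *Taiwanese J. Math.*, **13** (2009), 1537–1582.
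2. G. López Acedo and H. K. Xu, Iterative methods for strict pseudo-contractions in Hilbert spaces, *Nonlinear Anal.*, **67** (2007), 2258–2271.
3. N. Nadezhkina and W. Takahashi, Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings, *SIAM J. Optim.*, **16** (2006), 1230–1241.
4. N. Nadezhkina and W. Takahashi, Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings, *J. Optim. Theory Appl.*, **128** (2006), 191–201.
5. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. i Mat. Metody*, **12** (1976), 747–756.
6. N. T. T. Ha, T. T. H. Thanh, N. N. Hai, H. D. Manh and B. V. Dinh, A note on the combination of equilibrium problems, *Math. Methods Oper. Res.*, **91** (2020), 311–323.
7. Y. Censor, A. Gibali, S. Reich and S. Sabach, Common solutions to variational inequalities, *Set-Valued Var. Anal.*, **20** (2012), 229–247.
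8. D. V. Hieu, L. D. Muu and P. K. Anh, Parallel hybrid extragradient methods for pseudomonotone equilibrium problems and nonexpansive mappings, arXiv:1512.07296.
9. M. V. Solodov and B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.*, **87** (2000), 189–202.
10. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.
11. H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248–264.
12. R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, *Linear Algebra Appl.*, **120** (1989), 165–175.
13. T. Yoon and N. Loizou, On same-sample and independent-sample stochastic extragradient for monotone variational inequalities, arXiv:2608.06182.
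14. J. I. Madariaga, An abstract stochastic Haugazeau method for best approximation, arXiv:2603.00891.
15. A. P. Morgan and K. S. Narendra, On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$, *SIAM J. Control Optim.*, **15** (1977), 163–176.
16. J. W. Peng and J. C. Yao, Strong convergence theorems of iterative scheme based on the extragradient method for mixed equilibrium problems and fixed point problems, *Math. Comput. Modelling*, **49** (2009), 1816–1828.
17. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.
18. E. Kopecká and A. Paszkiewicz, Strange products of projections, *Israel J. Math.*, **219** (2017), 271–286.
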